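# Rotations by Cancellation: A Short Proof of Exact Orthogonality for Restarted Tangent Finetuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Restarted Tangent Orthogonal Finetuning (RTOFT) trains a weight in the form $W(I+S)$, with $S$ skew-symmetric, and occasionally absorbs the orthogonal polar factor of $I+S$ into $W$. Its main theorem states that the accumulated factor is a rotation and that the orthogonality defect between two such restorations equals $\|S\|_2^2$. The original proof diagonalizes $S$ over the complex numbers, and a shorter folklore argument uses the intermediate value theorem. We prove the full theorem with neither tool. If $I+S=\Phi P$ is the polar decomposition, then $(I+\Phi)P=I+S+P$ has a positive quadratic form. Hence $\det(I+\Phi)$ is nonzero and cancels from the determinant of $\Phi(I+\Phi)^\top=I+\Phi$, which leaves $\det\Phi=1$. The other claims of the theorem follow by multiplying out.

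## 1 Introduction

Orthogonal finetuning multiplies a pretrained weight by a learned orthogonal matrix, so that its singular values and the inner products of its rows do not change (Qiu et al., 2023). Building that matrix in every training step takes time. Zhao et al. (2026) avoid this cost with RTOFT, which trains the linear map $I+S$ and returns to the orthogonal group only at selected steps. Their Theorem 1 describes the transform at and between these steps.

Only one claim of that theorem needs more than a direct calculation, namely that the polar factor $\Phi$ of $I+S$ has determinant $+1$. The usual proofs first determine the sign of $\det(I+S)$, by eigenvalues or by continuity, and then transfer it to $\Phi$. We ask *whether $\det\Phi$ can be found without determining any sign first*.

It can, if one examines $I+\Phi$ instead of $I+S$. Writing $I+S=\Phi P$, we have

$$
(I+\Phi)P=I+S+P,\qquad \Phi(I+\Phi)^\top=I+\Phi .
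$$

The first identity makes $I+\Phi$ invertible, because $x^\top(I+S+P)x\ge\|x\|_2^2$. The second then gives $\det\Phi=1$.

This note makes two contributions.

- **A proof by cancellation.** We prove the main theorem of Zhao et al. (2026) in every dimension, for every skew-symmetric $S$ and every restoration schedule, without an auxiliary lemma (Theorem 1). Their bound for the drift trigger follows (Corollary 2).
- **Fewer steps than the continuity argument.** The proof keeps only the first step of the shortest earlier argument that we know. One matrix identity replaces the other three (Section 4).

The statements are due to Zhao et al. (2026), and the ingredients of the proof are classical (Section 5).

## 2 Preliminaries

All matrices are real. We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the induced norm of a matrix. The set ${\rm Skew}(d)$ consists of the $d\times d$ matrices with $S^\top=-S$, and $\mathcal{SO}(d)$ is the group of orthogonal matrices of determinant one. For $S\in{\rm Skew}(d)$ and $x\in\mathbb R^d$,

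$$
x^\top Sx=0,\qquad (I+S)^\top(I+S)=I+S^\top S. \tag{1}
$$

The first equality holds because transposing the scalar $x^\top Sx$ changes its sign. The second holds because $S+S^\top=0$.

**Polar factor.** Every symmetric positive definite matrix has a unique symmetric positive definite square root (Horn & Johnson, 2013, Theorem 7.2.6). Let $P$ be this root of $I+S^\top S=I-S^2$. RTOFT uses the matrix $\Phi={\rm polar}(I+S):=(I+S)P^{-1}$. By (1), $\Phi^\top\Phi=P^{-1}P^2P^{-1}=I$, so

$$
I+S=\Phi P,\qquad \Phi\Phi^\top=I,\qquad x^\top Px\ge0\quad\text{for all }x. \tag{2}
$$

The square root is needed to define the algorithm and is therefore common to all proofs. The proof of Theorem 1 uses nothing about $\Phi$ and $P$ beyond (2).

**Restorations.** Training starts from $W_0=W^{\rm pre}\in\mathbb R^{d_{\rm out}\times d}$ and $S=0$. After $n$ restorations, the layer uses $W_n(I+S)$, and the optimizer moves $S$ within ${\rm Skew}(d)$. The next *restoration* computes $\Phi_{n+1}={\rm polar}(I+S)$, sets $W_{n+1}=W_n\Phi_{n+1}$, and resets $S$ to zero. Training ends with a restoration. We put $R_0=I$ and $R_n=\Phi_1\cdots\Phi_n$, and we assume exact arithmetic throughout.

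## 3 Orthogonality of the Transform

The proofs of the following two statements are in Appendix A.

**Theorem 1 (Rotations and exact defect; Zhao et al., 2026, Theorem 1).** *After any number $n$ of restorations, the last one included,*

$$
W_n=W^{\rm pre}R_n\qquad\text{and}\qquad R_n\in\mathcal{SO}(d).
$$

*For every $S\in{\rm Skew}(d)$, the matrix $A=R_n(I+S)$ has orthogonality defect*

$$
\|A^\top A-I\|_2=\|S\|_2^2 .
$$

*Moreover, $W_n$ and $W^{\rm pre}$ have the same row Gram matrix and the same singular values.*

Theorem 1 places no condition on the size or structure of $S$, or on the times of the restorations. Choosing these times from $\|S\|_2$ turns the equality into a bound that is known in advance.

**Corollary 2 (Drift trigger; Zhao et al., 2026, Corollary 2).** *Fix $\tau>0$, and let every update that results in $\|S\|_2\ge\tau$ be followed at once by a restoration. Then, in each forward pass,*

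$$
\|A^\top A-I\|_2\le\tau^2,\qquad
\|(I+S)-{\rm polar}(I+S)\|_2=\sqrt{1+\|S\|_2^2}-1\le\tfrac12\tau^2 .
$$

## 4 Comparison with Earlier Proofs

**Spectral proof.** Zhao et al. (2026, Appendix B) diagonalize $S$ by a unitary matrix and pair its nonzero eigenvalues as $\pm i\theta_j$. This gives $\det(I+S)=\prod_j(1+\theta_j^2)>0$, and they pass from this sign to $\det\Phi$. They also use the normality of $S$ to evaluate the defect.

**Continuity proof.** The shortest earlier route to $\det\Phi=1$ that we know is folklore and has four steps.

1. For each $t\in[0,1]$, the matrix $I+tS$ has a positive quadratic form and is thus invertible.
2. The function $\det(I+tS)$ is continuous and equals one at $t=0$, so $\det(I+S)>0$ by the intermediate value theorem.
3. A positive definite matrix has a positive determinant, so $\det P>0$ and hence $\det\Phi>0$.
4. An orthogonal matrix has determinant $\pm1$, so $\det\Phi=1$.

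Following the path ${\rm polar}(I+tS)$ instead removes step 3 but requires the continuity of the matrix square root.

**Proof by cancellation.** We apply the test of step 1 to the single matrix $I+S+P$. Taking determinants in one identity then replaces steps 2 to 4. Table 1 lists what each proof uses beyond (1), (2), and the basic rules for determinants.

*Table 1: Ingredients of three proofs of $\det\Phi=1$.*

| Ingredient | Spectral | Continuity | Cancellation |
|---|:-:|:-:|:-:|
| Complex eigenvalues of $S$ | yes | no | no |
| Continuity and the intermediate value theorem | no | yes | no |
| Sign of $\det(I+S)$ | yes | yes | no |
| Sign of $\det P$ | yes | yes | no |
| Invertibility from a positive quadratic form | no | a path of matrices | one matrix |

The continuity proof is already short, so the saving in length is modest. The larger saving is in prerequisites. Given (2), our argument needs only field operations and order, and it applies word for word over any ordered field. It does not use the symmetry of $P$ or the fact that $P$ commutes with $S$.

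## 5 Related Work

The closest work is Zhao et al. (2026). Our calculations of $A^\top A$ and $W_nW_n^\top$ are essentially theirs. We replace their spectral lemma by the cancellation, and their appeal to normality by the standard identity $\|S^\top S\|_2=\|S\|_2^2$. The map $S\mapsto{\rm polar}(I+S)$ is an established retraction. Gawlik & Leok (2017) study its accuracy and its higher-order analogues, and Shen et al. (2022) build integrators on $\mathcal{SO}(d)$ from polar projections of matrices with positive determinant.

Each of our two identities has a classical source. The identity $\Phi(I+\Phi)^\top=I+\Phi$ is the textbook way to show that an orthogonal matrix of determinant $-1$ has the eigenvalue $-1$. This fact is also implicit in Cayley's parameterization of rotations; see Gallier (2006). The invertibility of $I+\Phi$ is a very special case of known restrictions on the spectrum of a polar factor. Horn & Steinberg (1959) relate this spectrum to the arguments of the eigenvalues of the matrix. Williams (1967) locates the spectrum of a quotient of two operators through their numerical ranges, and our first identity is that device applied at the single point $-1$. We use none of these results. We claim only the observation that the two identities together prove Theorem 1, and an argument this short may well have been noticed in another setting.

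## 6 Conclusion

The main theorem of RTOFT needs neither the spectrum of $S$ nor a topological argument. Adding $P$ to both sides of $I+S=\Phi P$ shows that $I+\Phi$ is invertible, and one cancellation shows that $\Phi$ is a rotation. The defect formula and the preservation of the singular values are then direct calculations.

## A Proofs

### A.1 Proof of Theorem 1

*At restorations.* Let $I+S=\Phi P$ as in (2). For every $x\neq0$,

$$
x^\top(I+\Phi)Px=x^\top(I+S+P)x=\|x\|_2^2+x^\top Px>0 .
$$

Thus the square matrix $(I+\Phi)P$ has trivial kernel, and so $\det(I+\Phi)\neq0$. Taking determinants in $\Phi(I+\Phi)^\top=I+\Phi$ and cancelling $\det(I+\Phi)$ gives $\det\Phi=1$.

Every $\Phi_j$ therefore lies in $\mathcal{SO}(d)$, and so does their product $R_n$. The update rule gives $W_n=W^{\rm pre}\Phi_1\cdots\Phi_n=W^{\rm pre}R_n$. Consequently $W_nW_n^\top=W^{\rm pre}(W^{\rm pre})^\top$, and this row Gram matrix determines the singular values.

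*Between restorations.* Since $R_n^\top R_n=I$, (1) gives $A^\top A-I=S^\top S$. Hence

$$
\|A^\top A-I\|_2=\max_{\|x\|_2=\|y\|_2=1}(Sy)^\top(Sx)=\|S\|_2^2 ,
$$

where in the last equality "$\le$" is the Cauchy–Schwarz inequality and "$\ge$" follows by taking $y=x$. $\square$

### A.2 Proof of Corollary 2

In a forward pass, either $S=0$ or the last update left $\|S\|_2<\tau$. Theorem 1 thus gives the first bound.

For the second, $(I+S)-\Phi=\Phi(P-I)$ has the same norm as the symmetric matrix $P-I$. Since $P$ is the positive definite square root of $I+S^\top S$, its eigenvalues are $\sqrt{1+\sigma^2}\ge1$, where $\sigma$ runs over the singular values of $S$. Therefore

$$
\|(I+S)-\Phi\|_2=\sqrt{1+\|S\|_2^2}-1\le\tfrac12\|S\|_2^2\le\tfrac12\tau^2 ,
$$

by the inequality $\sqrt{1+u}\le1+u/2$ for $u\ge0$. $\square$
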